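# Testing degree heterogeneity in directed networks with arbitrary nuisance parameters or reciprocity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the likelihood ratio test of $H_0:\alpha_1=\cdots=\alpha_r$ in a directed network on $n$ nodes. Pan, Wang and Yan proved Wilks-type theorems for this test in the $p_0$ model, under conditions that restrict every edge probability. We show that their normal limit holds as soon as the out-degree of a tested node has variance of larger order than $n/\sqrt r$. The nuisance parameters are otherwise arbitrary, and the maximum likelihood estimator need not exist. We then prove the chi-square approximation, for fixed and increasing $r$, in the $p_1$ model with unknown reciprocity. This confirms the normal approximation suggested by Fienberg and Wasserman. For nodes of comparable degree, it suffices in both models that the degrees are of larger order than $\sqrt r+\log n$. The term $\sqrt r$ is sharp in the $p_0$ model, and in the $p_1$ model when $r=n$, where we also find how reciprocity shifts the statistic.

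## 1 Introduction

The nodes of a directed network differ in how many edges they send and receive. The $p_0$ model (Yan, Leng and Zhu, 2016) accounts for this through sender parameters $\alpha_i$ and receiver parameters $\beta_j$. With $\pi_{ij}=\alpha_i+\beta_j$, the edge indicators $a_{ij}$, $i\ne j$, are independent and
$$
\mathbb P(a_{ij}=1)=e^{\pi_{ij}}/Z_{ij},\qquad Z_{ij}=1+e^{\pi_{ij}}. \tag{1}
$$
The $p_1$ model of Holland and Leinhardt (1981) adds a tendency to reciprocate. The dyads $(a_{ij},a_{ji})$, $i<j$, are independent and
$$
\mathbb P(a_{ij}=x,a_{ji}=y)=\frac{e^{x\pi_{ij}+y\pi_{ji}+xy\rho}}{Z_{ij}},\qquad Z_{ij}=1+e^{\pi_{ij}}+e^{\pi_{ji}}+e^{\pi_{ij}+\pi_{ji}+\rho}. \tag{2}
$$

Both models have about $2n$ parameters, so the theorem of Wilks (1938) does not apply. Fienberg and Wasserman (1981) suggested a normal approximation to the likelihood ratio statistic for the absence of sender effects in (2). Wilks-type theorems were later proved by Yan, Li, Xu, Yang and Zhu (2025) for the $\beta$-model and the Bradley–Terry model, and by Nandy and Bhattacharya (2023) for hypergraphs.

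The closest work is Pan, Wang and Yan (2025), which treats (1) and records the question for (2) as open. Let $1/b_n$ and $1/c_n$ be the smallest and largest edge variances. They obtain a normal limit if $b_n^{15}/c_n^{12}=o(r^{1/2}/\log^2n)$. For fixed $r$, they obtain a chi-square limit if $b_n^{21}/c_n^{17}=o(n^{1/2}/\log^{5/2}n)$.

Recent work on (2) uses other methods. Feng, Tian and Yan (2026) give explicit estimators and Wald tests of fixed dimension. Feng, Jin, Tian and Yan (2026) estimate and test $\rho$. Yan, Li and Zhang (2026) study a penalized likelihood estimator.

This paper makes three contributions.

1. In the $p_0$ model, we replace the condition on $b_n$ and $c_n$ for the normal limit by a condition on the variance of a single degree.
2. We prove Wilks-type theorems in the $p_1$ model. The proof also covers the $p_0$ model. There, ignoring logarithmic factors, it lowers the required density from $n^{-1/6}$ to $n^{-1/2}$ for $r\asymp n$, and from $n^{-1/8}$ to $n^{-1}$ for fixed $r$.
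3. We show that the dependence on $r$ in the second result cannot be improved.

There are two main difficulties. With arbitrary nuisance parameters, the maximum likelihood estimator (MLE) cannot be expanded. We show that the statistic depends on the null fit essentially through one fitted variance, which a maximum principle controls. With reciprocity, the information matrix is not diagonally dominant. We bound the associated projection in the supremum norm by splitting the information into blocks and decoupling them in order of weight.

Section 2 states the results and Section 3 discusses their limits. Section 4 proves the theorems. The supporting lemmas are proved in the Supplementary material that follows it.

## 2 Main results

Set $\beta_n=0$ for identification. Let $\theta$ collect the free parameters, including $\rho$ in the $p_1$ model. Let $\ell$ be the log-likelihood, $V$ the Fisher information matrix, and $d_i,d_i'$ the out- and in-degree of node $i$. For a null space $\Theta_0$, put
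$$
\Lambda=2\Big\{\sup\ell-\sup_{\Theta_0}\ell\Big\}.
$$
This is defined whether or not the suprema are attained. The parameters and hypotheses may vary with $n$, and limits are taken as $n\to\infty$. The *homogeneous null* is $\alpha_1=\cdots=\alpha_r$, where $2\le r\le n$.

**Theorem 1.** *In the $p_0$ model under the homogeneous null, let*
$$
p_j=\frac{e^{\alpha_1+\beta_j}}{1+e^{\alpha_1+\beta_j}},\qquad v_0=\sum_{j=1}^np_j(1-p_j).
$$
*If $v_0\sqrt r/n\to\infty$, then $(\Lambda-r)/\sqrt{2r}$ converges in distribution to $N(0,1)$.*

The number $v_0$ is within $1/4$ of $\operatorname{Var}d_1$. Nothing is assumed about $\alpha_{r+1},\dots,\alpha_n$, and the $\beta_j$ enter only through $v_0$. Since $v_0\ge(n-1)/b_n$, the condition holds if $b_n=o(\sqrt r)$. Thus Theorem 1 contains Theorem 1(a) of Pan, Wang and Yan, and it also allows $b_n$ to grow at any rate.

**Remark 1.** No such statement holds for fixed $r$. Take $r=2$, $\alpha_1=\alpha_2=0$, all $\beta_j=0$, and $\alpha_i=-3\log n$ for $i>2$. With probability tending to one, only nodes 1 and 2 send edges. Then $\Lambda$ is twice the binomial likelihood ratio statistic computed from the nodes $j>2$ of in-degree one, so its limit is $2\chi_1^2$. This is the classical matched-pairs form of the Neyman–Scott (1948) effect.

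We next treat both models and every dimension. Let $w_{ij}=e^{\pi_{ij}}/Z_{ij}^2$. Let $\kappa\ge1$ be any number for which there are positive $x_i,y_j$ with
$$
x_iy_j\le w_{ij}\le\kappa x_iy_j\qquad(i\ne j). \tag{3}
$$
Put $\gamma=\kappa$ in the $p_0$ model and $\gamma=\kappa^4$ in the $p_1$ model. Define
$$
v_*=\min\Big\{\min_i\sum_{j\ne i}w_{ij},\ \min_j\sum_{i\ne j}w_{ij},\ \sum_{i<j}\frac{e^{\pi_{ij}+\pi_{ji}+\rho}}{Z_{ij}^2}\Big\},
$$
omitting the last entry in the $p_0$ model.

**Theorem 2.** *In either model, let $H_0$ consist of $k\ge1$ independent affine restrictions on the coordinates $\theta_l$, $l\in T$. Put $\tau=\sum_{l\in T}V_{ll}$. Suppose that $H_0$ holds and*
$$
\gamma^2\log n=o(v_*),\qquad \varepsilon:=\gamma^2\tau/v_*^2=o(\sqrt k). \tag{4}
$$
*Then both MLEs exist with probability tending to one, and*
$$
\sup_x\big|\mathbb P(\Lambda\le x)-\mathbb P(\chi_k^2\le x)\big|\to0. \tag{5}
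$$

Under the homogeneous null, (5) gives the limit $\chi^2_{r-1}$ for fixed $r$ and the normal limit for $r\to\infty$. One may take $\kappa$ bounded in either of two cases:

- The $Z_{ij}$ are bounded. The degrees may then be very unequal.
- The $\alpha_i$ and the $\beta_j$ have bounded ranges. The density and $\rho$ may then be arbitrary.

If all parameters are bounded, then $v_*\asymp n$ and $\tau\asymp rn$, so (4) holds for every $r$. The case $r=n$ is the Fienberg–Wasserman approximation.

For a sparse example, suppose that the ranges are bounded. Let a node have on average $d=o(n)$ unreciprocated and $m$ reciprocated outgoing edges, with $d/n\lesssim m\lesssim d$. This allows $e^\rho$ to range from order $1/d$ to order $n/d$. Condition (4) then reads $d\gg\sqrt r+\log n$.

In the $p_0$ model one may take $\kappa=b_n/c_n$, and $v_*\ge(n-1)/b_n$. For the homogeneous null, and for the specified null $\alpha_i=\alpha_i^0$, $i\le r$, we have $\tau\le rn/c_n$. Hence (4) follows from
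$$
b_n^4/c_n^3=o\big(n/(\sqrt r+\log n)\big).
$$
Each of the conditions in Theorems 1 and 2 of Pan, Wang and Yan implies this one.

**Remark 2.** For the specified null with fixed $r$, Theorem 2 gives the limit $\chi_r^2$, with $\beta_n=0$ imposed in both fits. This corrects the informal assertion in Section 2 of Pan, Wang and Yan that no chi-square limit holds in that case.

The last theorem shows where the approximation fails.

**Theorem 3.** *Let all $\alpha_i$ be equal, let all $\beta_j=0$, and test the homogeneous null.*

*(a) In the $p_0$ model, let the edge probability be $p\le1/2$, with $d=(n-1)p\gg\log n$. Then (5) holds, with $k=r-1$, if and only if $d/\sqrt r\to\infty$.*

*(b) In the $p_1$ model, let $r=n$, $d=(n-1)\mathbb P(a_{12}=1,a_{21}=0)$ and $m=(n-1)\mathbb P(a_{12}=a_{21}=1)$. Suppose that $\log n\ll d\ll n$, $nm\ge d$ and $m/d\to c\in[0,\infty)$. Then*
$$
\Lambda=W_n+\frac n{6d}\left\{\frac{1+6c(1+c)^2}{(1+c)(1+2c)^3}+o_p(1)\right\},
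$$
*where $(W_n-n)/\sqrt{2n}$ converges in distribution to $N(0,1)$. In particular, (5) holds if and only if $d/\sqrt n\to\infty$.*

By part (a), the condition in Theorem 1 is also sharp when $r\asymp n$.

## 3 Discussion

When a positive fraction of the nodes is tested in the $p_0$ model, $v_0\gg\sqrt n$ is the exact requirement for the normal limit to hold uniformly in the nuisance parameters. For $r=o(n)$ a gap remains. We prove that $v_0\gg n/\sqrt r$ is sufficient for such uniformity, while our counterexample has $v_0=O(\sqrt r)$.

We have no analogue of Theorem 1 for the $p_1$ model. In Theorem 2, we do not claim that the logarithm, the powers of $\kappa$, or the use of the smallest degree in $v_*$ are necessary. The results are asymptotic, and no numerical experiments are reported.

## 4 Appendix

The letter $C$ denotes absolute constants, and $C_q$ denotes constants depending only on $q$. Write $\mathrm{kl}(q,p)$ for the Kullback–Leibler divergence between Bernoulli laws, and $\mathrm{KL}$ for its sum over the entries of two arrays.

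### 4.1 Proofs for Theorem 1

Let $p=(p_{ij})$ be the true edge probabilities. The log-likelihood makes sense for data in $[0,1]$ and depends only on their row and column sums. Suppose that an array $q$ with entries in $[0,1]$ has the same sums as the data. Then, for any $\theta'$ with edge probabilities $p'$,
$$
\sup\ell-\ell(\theta')\le\mathrm{KL}(q,p'). \tag{6}
$$
Indeed, $\ell(\theta'')-\ell(\theta')=\mathrm{KL}(q,p')-\mathrm{KL}(q,p'')$ for every $\theta''$.

**Lemma 1.** *For every $\theta$, the variable $K=\sup\ell-\ell(\theta)$ satisfies $\mathbb EK\le Cn$.*

For $0\le t<1$, consider the data $a^t=(1-t)p+ta$. Their entries lie in $(0,1)$, so their log-likelihood $\ell_t$ is strictly concave and tends to $-\infty$ at infinity. The restricted MLE $\theta(t)$ therefore exists, and it is smooth in $t$ by the implicit function theorem.

Let $\hat p_j$ be its fitted probability of an edge from a tested node to $j$. Let $d_i^t$ be the row sums of $a^t$. Suppressing $t$, put
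$$
\hat w_j=\hat p_j(1-\hat p_j),\qquad \hat v=\sum_j\hat w_j,\qquad u_i=d_i^t-\sum_{j\ne i}\hat p_j\quad(i\le r).
$$
The likelihood equation for the common sender parameter gives $\sum_{i\le r}u_i=0$.

**Lemma 2.** *There is a random variable $L$ with $\mathbb EL^2\le rv_0$ such that, for all $t<1$,*
$$
|\hat v-v_0|\le\frac{|L|+3K}r+1,\qquad \sum_j(\hat p_j-p_j)^2\le\frac K{r-1}.
$$

**Lemma 3.** *If $\hat v\ge1$ and $\max_i|u_i|\le\hat v/8$, the likelihood ratio statistic of $a^t$ satisfies*
$$
\Big|\Lambda(t)-\frac{\sum u_i^2}{\hat v}\Big|\le C\Big(\frac{\sum u_i^2+|\sum u_i^3|}{\hat v^2}+\frac{\sum u_i^4}{\hat v^3}\Big).
$$

*Proof of Theorem 1.* Since $v_0\le n/4$ and $r\le n$, the assumption gives $r\to\infty$ and $v_0/\sqrt r\to\infty$.

Both suprema in $\Lambda(t)$ are finite, convex and lower semicontinuous on $[0,1]$, hence continuous. Let $t\uparrow1$ along a sequence on which all $\hat p_j$ converge, and keep the same notation for the limits. Lemma 2 passes to the limit. So does Lemma 3, whenever its hypotheses hold strictly in the limit.

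By Lemmas 1 and 2,
$$
\hat v/v_0=1+O_p\big((rv_0)^{-1/2}+n/(rv_0)\big)=1+o_p(r^{-1/2}). \tag{7}
$$
Put $\bar d_i=d_i-\mathbb Ed_i$ and $D=r^{-1}\sum_{i\le r}\bar d_i$. The quantity $u_i-\bar d_i-(\hat p_i-p_i)$ does not depend on $i$, and $\sum u_i=0$. Hence
$$
u_i=\bar d_i-D+\epsilon_i,
$$
where $\epsilon$ is the centered version of $(\hat p_i-p_i)_{i\le r}$. Here $rD^2=O_p(v_0)$ and $\|\epsilon\|_2^2=O_p(n/r)=o_p(v_0)$.

The $\bar d_i$ are independent. They satisfy $|\mathbb E\bar d_i^3|\le v_0$ and $\mathbb E|\bar d_i|^q\le C_qv_0^{q/2}$. The Cauchy–Schwarz inequality now gives
$$
\sum u_i^2=\sum\bar d_i^2+o_p(v_0\sqrt r),\qquad \sum u_i^3=O_p(rv_0+\sqrt r\,v_0^{3/2}),\qquad \sum u_i^4=O_p(rv_0^2).
$$
The last bound implies $\max|u_i|/\hat v=o_p(1)$. By Lemma 3 and (7),
$$
\Lambda=\sum_{i\le r}\bar d_i^2/v_0+o_p(\sqrt r).
$$
The summands are independent, with means $1+O(1/v_0)$, variances $2+O(1/v_0)$ and bounded third moments. Lyapunov's theorem completes the proof. ∎

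### 4.2 Proofs for Theorem 2

Index the independent observations $X_e$ by $e$. They are edges in the $p_0$ model and dyads in the $p_1$ model. Let $\nu_e$ denote integration against the law of $X_e$.

Let $\mathcal F$ be the space of families $f=(f_e)$, where $f_e$ is a function on the states of $X_e$ with $\nu_e(f_e)=0$. Define
$$
\langle f,g\rangle=\sum_e\nu_e(f_eg_e),\quad \sigma_e(f)^2=\nu_e(f_e^2),\quad |f|_e=\max_x|f_e(x)|,\quad \|f\|_\infty=\max_e|f|_e.
$$
Write $\|f\|^2=\langle f,f\rangle$ and $(f*g)_e=f_eg_e-\nu_e(f_eg_e)$.

Identify a parameter increment $h$ with the centered change it makes in the exponents of (1) or (2). The increments form a subspace $\mathcal M$, on which $\|h\|^2=h^\top Vh$. Those that preserve $H_0$ form a subspace $\mathcal M_0$. Let $\Pi,\Pi_0$ be the orthogonal projections onto these spaces. Then $P=\Pi-\Pi_0$ has rank $k$.

Denote the coordinates of $h$ by $h^{(l)}$, or by $h_i^\alpha,h_j^\beta,h^\rho$. Since $h_n^\beta=0$, each coordinate is a signed sum of boundedly many values $h_e(x)$. Conversely, each $h_e$ involves at most five coordinates. Thus $\|h\|_\infty\asymp\max_l|h^{(l)}|$. Setting the coordinates outside $T$ to zero does not change $Ph$, so
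$$
\|Ph\|^2\le5\sum_{l\in T}V_{ll}(h^{(l)})^2. \tag{8}
$$

**Lemma 4.** *If $v_*\ge\kappa^2$, then $\|h\|_\infty^2\le\lambda\|h\|^2$ on $\mathcal M$, where $\lambda=C_0/v_*$ and $C_0$ is an absolute constant.*

**Lemma 5.** *For every $\theta$ and $f\in\mathcal F$, we have $\|\Pi f\|_\infty\le C\gamma\|f\|_\infty$. For the homogeneous null, the same bound holds for $\Pi_0$.*

Define $Y_e\in\mathcal M$ by $\langle Y_e,h\rangle=h_e(X_e)$ for $h\in\mathcal M$. Put $\xi=\sum_eY_e$ and $z=P\xi$. The $Y_e$ are independent and centered, $\|Y_e\|^2\le\lambda$, and $\xi$ has identity covariance. Moreover,
$$
\ell(\theta+h)-\ell(\theta)=\langle\xi,h\rangle-\psi(h),\qquad \psi=\sum_e\psi_e,\quad \psi_e(h)=\log\nu_e(e^{h_e}).
$$
The next two lemmas assume only the first condition in (4). The subscript HS denotes the Hilbert–Schmidt norm.

**Lemma 6.** *(a) For any linear map $B$ into a Euclidean space and $q\ge2$, we have $(\mathbb E\|B\xi\|^q)^{1/q}\le C_q\|B\|_{\rm HS}$.*

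*(b) For any polynomial $G$ of degree at most four, $\operatorname{Var}G(\xi)\le C\sum_{j=1}^4\|\mathbb E\nabla^jG(\xi)\|_{\rm HS}^2$.*

*(c) Statement (5) holds with $\Lambda$ replaced by any variable of the form $\|z\|^2+o_p(\sqrt k)$.*

**Lemma 7.** *There is an event $\mathcal E$, of probability tending to one, on which the MLE $\theta+\hat h$ exists and $\|\hat h\|_\infty+\|z\|_\infty\le C\sqrt{\lambda\log n}$. Put*
$$
\eta=\hat h-\xi,\qquad \zeta=\eta+\tfrac12\Pi(\xi*\xi),\qquad [f]_q=\max_e(\mathbb E|f|_e^q1_{\mathcal E})^{1/q}.
$$
*Then, for $q\ge2$,*
$$
[\xi]_q+[z]_q+[\hat h]_q\le C_q\sqrt\lambda,\qquad [\eta]_q\le C_q\gamma\lambda,\qquad [\zeta]_q\le C_q\gamma^2\lambda^{3/2}.
$$
*For the homogeneous null, the same holds for the restricted MLE, with $\Pi_0$ and $\Pi_0\xi$ in place of $\Pi$ and $\xi$.*

We record two further estimates. The derivatives of $\psi_e$ at $h$ are cumulants under a law whose density with respect to $\nu_e$ is at most $e^{2|h|_e}$. Expanding cumulants into moments gives, for $\|h\|_\infty\le1$ and $2\le j\le5$,
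$$
|\nabla^j\psi_e(h)[f_1,\dots,f_j]|\le C\sigma_e(f_1)\sigma_e(f_2)|f_3|_e\cdots|f_j|_e. \tag{9}
$$
This is a self-concordance bound of the kind used by Bach (2010).

Next, take an orthonormal basis $(\phi_b)$ of $\mathcal M$ whose first $k$ members span the range of $P$. Put $H_e=\sum_b\phi_{b,e}^2$ and $\bar H=\sum_b\phi_b*\phi_b$. Lemma 4 gives $0\le H_e\le\lambda$. Let $A(f,g,h)=\sum_e\nu_e(f_eg_eh_e)$ on $\mathcal M$. This tensor is both $\nabla^3\psi(0)$ and the third moment of $\xi$. It satisfies
$$
\|A(f,\cdot,\cdot)\|_{\rm HS}^2=\sum_b\|\Pi(f*\phi_b)\|^2\le\sum_e\nu_e(f_e^2H_e)\le\lambda\|f\|^2. \tag{10}
$$

*Proof of Theorem 2.* By (8), $k=\mathbb E\|z\|^2\le C\tau\lambda$. Together with Lemma 7 and (8), this gives
$$
\gamma^2k\lambda\le C\varepsilon,\qquad \lambda\sqrt k\to0,\qquad \|P\eta\|^2=O_p(\varepsilon),\qquad \|z\|\,\|P\zeta\|=O_p(\varepsilon). \tag{11}
$$
Put $S=\sum_e(|\hat h|_e+|z|_e)^2\sigma_e(z)^2$. Lemma 6(a) gives $\sum_e(\mathbb E\sigma_e(z)^4)^{1/2}\le Ck$. Hence, by Lemma 7 and the Cauchy–Schwarz inequality,
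$$
S+|A(z,z,\eta)|=O_p(\gamma k\lambda)=o_p(\sqrt k). \tag{12}
$$

*Step 1: the restricted maximum.* Let $\Phi(u)=\ell(\theta+\hat h)-\ell(\theta+\hat h-u)$ on $\mathcal M$. This function is convex, $\nabla\Phi(0)=0$, and
$$
\Lambda=2\inf_{g\in\mathcal M_0}\Phi(z+P\eta+g).
$$
By (9), $\|\nabla\Phi(z)-z\|^2\le CS$. If $f\in\mathcal M$ and $\|f\|^2\le4\sqrt k$, then $\|f\|_\infty=o(1)$ by (11). So the Hessian of $\Phi$ at $z+f$ is $I+o(1)$ in operator norm. Uniformly in such $f$,
$$
\Phi(z+f)=\Phi(z)+\langle z,f\rangle+\tfrac12\|f\|^2+o_p(\sqrt k).
$$
Take $f=P\eta+g$, and note that $g$ is orthogonal to $z$ and $P\eta$. With probability tending to one, all values on the sphere $\|g\|^2=\sqrt k$ exceed the value at $g=0$. By convexity, the infimum is attained inside this sphere. Thus the restricted MLE exists, and
$$
\Lambda=2\Phi(z)+2\langle z,\eta\rangle+o_p(\sqrt k).
$$

*Step 2: expansion.* We have $\Phi(z)=\int_0^1(1-t)\nabla^2\psi(\hat h-tz)[z,z]\,dt$. By (9),
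$$
2\Phi(z)=\|z\|^2+A(z,z,\hat h)-\tfrac13A(z,z,z)+O(S).
$$
Also $2\langle z,\eta\rangle=-A(z,\xi,\xi)+2\langle z,P\zeta\rangle$. Using (11) and (12), we obtain
$$
\Lambda=\|z\|^2-A(z,\xi,\xi)+A(z,z,\xi)-\tfrac13A(z,z,z)+o_p(\sqrt k).
$$

*Step 3: the cubic terms.* Each has the form $B(\xi,\xi,\xi)$, where $B$ is $A$ with $P$ inserted in the first slot and possibly in others. Its mean is $\langle B,A\rangle_{\rm HS}=\|B\|_{\rm HS}^2$, which is at most $k\lambda$ by (10). Its expected Hessian is zero. Its expected gradient is the sum of the three partial traces of $B$.

If one of the two contracted slots carries $P$, the partial trace is a projection of $\sum_{b\le k}\phi_b*\phi_b$. Its squared norm is then at most $k\lambda$. Otherwise it equals $P\Pi\bar H$. By (8) and Lemma 5, its squared norm is then at most $C\tau\gamma^2\lambda^2\le C\varepsilon$.

Lemma 6(b) shows that each cubic term is $O_p(\varepsilon+\sqrt\varepsilon)=o_p(\sqrt k)$. Lemma 6(c) completes the proof. ∎

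### 4.3 Proofs for Theorem 3

In both parts we may take $\kappa=1$. Then $\lambda\asymp1/d$, and Lemma 7 applies to both fits.

*Proof of (a).* Sufficiency follows from Theorem 2. For necessity, pass to a subsequence with $d=O(\sqrt r)$. Then $r\to\infty$ and $p\to0$.

By Lemma 7, the fitted null probabilities are uniformly $p(1+o_p(1))$. For $i\le r$, put $m_i=\sum_{j\ne i}\hat p_j$. These numbers have average $\tilde d=r^{-1}\sum_{i\le r}d_i$, so $\max_i|m_i-\tilde d|=O_p(p)$.

Put $J(x,y)=2(n-1)\,\mathrm{kl}\big(\frac x{n-1},\frac y{n-1}\big)$. Starting from the null fit, maximize over $\alpha_1,\dots,\alpha_r$ alone. Concavity of the logarithm gives
$$
\Lambda\ge2\sum_{i\le r}\sup_s\Big\{sd_i-\sum_{j\ne i}\log(1-\hat p_j+\hat p_je^s)\Big\}\ge\sum_{i\le r}J(d_i,m_i).
$$
For $y\in[d/2,2d]$ we have $|\partial_yJ(x,y)|\le C|x-y|/d$. Replacing each $m_i$ by $\tilde d$ therefore costs $O_p(rp/\sqrt d)=o_p(\sqrt r)$. Further,
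$$
\sum_{i\le r}J(d_i,\tilde d)=\sum_{i\le r}J(d_i,d)-rJ(\tilde d,d),\qquad rJ(\tilde d,d)=O_p(1).
$$
With $x=d_i-d$, Taylor expansion gives, over the whole range of $x$,
$$
J(d_i,d)=\frac{x^2}{d(1-p)}-(1+o(1))\frac{x^3}{3d^2}+(1+o(1))\frac{x^4}{6d^3}+O\Big(\frac{|x|^5}{d^4}\Big),
$$
where the $o(1)$ terms depend only on $p$. Thus the independent variables $J(d_i,d)$ have mean $1+(1+o(1))/(6d)$, variance tending to 2, and bounded third moments. Hence
$$
\frac{\Lambda-r}{\sqrt{2r}}\ge N_n+(1+o(1))\frac{\sqrt r}{6\sqrt2\,d},
$$
where $N_n$ converges in distribution to $N(0,1)$. This contradicts (5). ∎

*Proof of (b).* We establish a Bartlett term of the kind computed in fixed dimension by Lawley (1956). Note that $n\lambda\to\infty$. Steps 1 and 2 are written for $\mathcal M$ and apply equally to $\mathcal M_0$.

*Step 1: expansion.* Define
$$
Q_1(f_1,\dots,f_4)=\langle\Pi(f_1*f_2),\Pi(f_3*f_4)\rangle,\qquad Q_2(f_1,\dots,f_4)=\sum_e\nu_e(f_{1,e}\cdots f_{4,e}),
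$$
and abbreviate $Q_i(\xi,\xi,\xi,\xi)$ to $Q_i(\xi)$. Expand $\psi$ to fourth order and substitute $\hat h=\xi-\frac12\Pi(\xi*\xi)+\zeta$.

A dyad is nonempty with probability $O(d/n)$, so $\sigma_e(f)^2\lesssim(d/n)|f|_e^2$. By (9), Lemma 7 and Hölder's inequality, all terms of order five or more in $\sqrt\lambda$ contribute $O_p(nd\lambda^{5/2})=o_p(n\lambda)$. This leaves
$$
2\{\sup\ell-\ell(\theta)\}=\|\xi\|^2-\tfrac13A(\xi,\xi,\xi)+\tfrac14Q_1(\xi)-\tfrac1{12}Q_2(\xi)+\tfrac14\sum_e\sigma_e(\xi)^4+o_p(n\lambda).
$$
Both subspaces are invariant under relabelling the nodes. Hence $H_e$ is the same function for all dyads, and it takes equal values at $(1,0)$ and $(0,1)$. It follows that $\bar H\in\mathcal M_0$ and $\nu_e(H_e)=O(1/n)$. Consequently $\sum_e\sigma_e(\xi)^4=O_p(1)$ by Lemma 6(a), and $\sum_e\nu_e(H_e^2)=\|\bar H\|^2+O(1)$.

*Step 2: concentration.* The bounds $H_e\le\lambda$ and (10) give
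$$
\|A\|_{\rm HS}^2+\|\bar H\|^2\le Cn\lambda,\qquad \|Q_i\|_{\rm HS}^2\le Cn\lambda^2,\qquad |Q_i(f_1,\dots,f_4)|\le\lambda\prod_j\|f_j\|.
$$
The partial traces of the $Q_i$ are the bilinear forms
$$
A(\bar H,f,g),\qquad \sum_b\langle\Pi(f*\phi_b),\Pi(g*\phi_b)\rangle,\qquad \sum_e\nu_e(H_ef_eg_e).
$$
Each has operator norm at most $\lambda$. The expected gradient of $Q_i(\xi)$ has norm at most $4\|Q_i\|_{\rm HS}\|A\|_{\rm HS}$. By Lemma 6(b), the cubic and quartic terms therefore have variance $O(n\lambda+n^2\lambda^3)=o(n^2\lambda^2)$.

The cubic term has mean $\|A\|_{\rm HS}^2$. The quartic means differ from their Gaussian values by $O(\lambda\sum_e\mathbb E\|Y_e\|^4)=O(n\lambda^2)$. Hence
$$
\mathbb EQ_1(\xi)=\|\bar H\|^2+2\|A\|_{\rm HS}^2+o(n\lambda),\qquad \mathbb EQ_2(\xi)=3\|\bar H\|^2+o(n\lambda).
$$
We conclude that
$$
2\{\sup\ell-\ell(\theta)\}=\|\xi\|^2+\tfrac16\|A\|_{\rm HS}^2+o_p(n/d). \tag{13}
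$$

*Step 3: the constant.* In $\mathcal M$, take the $2n$ unit vectors $f_a$ for which $\langle\xi,f_a\rangle$ are the standardized versions of $d_i\pm d_i'$. In $\mathcal M_0$, take the $n$ unit vectors corresponding to the $d_i'$.

Two vectors from one node are orthogonal. Inner products between different nodes are at most $1/(n-1)$ in absolute value and do not depend on the pair of nodes. Thus, in either space, $\sum_af_a\otimes f_a$ has eigenvalues $1+O(1/n)$, apart from two that lie in $[0,2]$. Using (10) in an eigenbasis gives
$$
\|A\|_{\rm HS}^2=\sum_{a,b,b'}A(f_a,f_b,f_{b'})^2+O(\lambda).
$$
Terms involving three different nodes vanish. There are $O(n^2)$ terms involving two nodes, each of size $O(\lambda/n^2)$. The remaining terms are squared standardized third cumulants at a single node.

Up to factors $1+o(1)$, the variances of $d_i+d_i'$ and $d_i-d_i'$ are $2d+4m$ and $2d$. The third cumulants of types $(+,+,+)$ and $(+,-,-)$ are $2d+8m$ and $2d$. The other types vanish by symmetry. So $\|A\|_{\rm HS}^2/n$ is asymptotic to
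$$
\frac{(2d+8m)^2}{(2d+4m)^3}+\frac3{2d+4m}\quad\text{on }\mathcal M,\qquad \frac1{d+m}\quad\text{on }\mathcal M_0.
$$
Subtracting the two versions of (13) gives the stated formula with $W_n=\|z\|^2$. Lemma 6(c) gives the limit of $W_n$. ∎

## Supplementary material

### S1 Proofs of the lemmas for Theorem 1

*Proof of Lemma 1.* Let $g$ be the vector of all $2n$ degrees. Write $\mathsf H$ for entropy and $\mathsf I$ for mutual information. Taking $q=\mathbb E(a\mid g)$ in (6) gives $\mathbb EK\le\sum_e\mathsf I(a_e;g)$.

For a set $S$ of entries, let $g_S$ be the degree vector computed from $S$ alone. Independence gives
$$
\sum_{e\notin S}\mathsf I(a_e;g)\le\mathsf I\big((a_e)_{e\notin S};g\big)=\mathsf H(g)-\mathsf H(g_S).
$$
Averaging over a uniformly random subset $S$, we get $\mathbb EK\le2\{\mathsf H(g)-\mathbb E_S\mathsf H(g_S)\}$.

A sum of independent Bernoulli variables with variance $s^2$ has entropy $\frac12\log(1+s^2)+O(1)$. The upper bound is the standard inequality $\mathsf H\le\frac12\log\{2\pi e(s^2+1/12)\}$ for integer variables. For the lower bound, the characteristic function has modulus at most $e^{-s^2(1-\cos t)}$, so every atom is at most $C(1+s^2)^{-1/2}$. With $v_l=\operatorname{Var}g_l$, it follows that
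$$
\mathsf H(g)\le\tfrac12\sum_l\log(1+v_l)+Cn.
$$

Regard the rows and columns as the $2n$ vertices of a bipartite graph. Order them by independent uniform labels $U_l$. Let $R_l$ be the total variance of the entries of $S$ that join $l$ to later vertices. In the chain rule for $\mathsf H(g_S)$, condition further on all entries incident to earlier vertices. This gives
$$
\mathsf H(g_S)\ge\tfrac12\sum_l\log(1+R_l)-Cn.
$$
Given $U_l$, the variable $R_l$ is a sum of independent variables in $[0,1]$ with mean $\mu_l=(1-U_l)v_l/2$. Therefore
$$
\mathbb E\{(1+R_l)^{-1}\mid U_l\}=\int_0^1\mathbb E(t^{R_l}\mid U_l)\,dt\le\int_0^1e^{-\mu_l(1-t)}dt\le\frac2{1+\mu_l}.
$$
Jensen's inequality and $\mathbb E\log(1-U_l)=-1$ give $\mathbb E\log(1+R_l)\ge\log(1+v_l)-C$. The logarithms cancel, which proves the lemma. ∎

*Proof of Lemma 2.* Let $\pi_e(t)$, $p_e(t)$ and $w_e(t)$ be the logits, probabilities and variances at $\theta(t)$. Note that $\theta(0)=\theta$. Dots denote derivatives in $t$. Put $\varphi_e=1-2p_e(t)$, and let $E_0$ be the set of entries in the tested rows.

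Let $\mathcal D$ consist of the arrays $f_{ij}=y_j-x_i$ with $x_1=\cdots=x_r=0$. It contains $\pi(t)$ and its derivatives. The likelihood equations say that $\sum f_ep_e(t)=\sum f_ea_e^t$ for $f\in\mathcal D$. Hence
$$
\sum f_ew_e\dot\pi_e=\sum f_e(a_e-p_e(0)),\qquad \sum f_e\ddot p_e=0\qquad(f\in\mathcal D). \tag{14}
$$

Now let $f$ be the $w(t)$-weighted least squares projection of $\varphi1_{E_0}$ onto $\mathcal D$. By the normal equations, each $x_i$ with $i>r$ is a weighted average of the $y_j$. Each $y_j$ is a weighted average of these $x_i$ and of $1-2\hat p_j$, and the latter has positive weight because $r\ge2$. Considering the largest $|y_j|$ shows that all $|x_i|,|y_j|\le1$. Thus $|\varphi1_{E_0}-f|\le2$ entrywise, whatever the weights.

Put $F(t)=\sum_{E_0}w_e(t)$. Use (14), the identity $\ddot p_e=w_e\ddot\pi_e+w_e\varphi_e\dot\pi_e^2$, and the orthogonality of $\varphi1_{E_0}-f$ to $\ddot\pi$. They give
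$$
\ddot F=\sum_{E_0}(\varphi_e\ddot p_e-2\dot p_e^2)=\sum_e(\varphi1_{E_0}-f)_e\,w_e\varphi_e\dot\pi_e^2-2\sum_{E_0}w_e^2\dot\pi_e^2.
$$
Put $K(t)=\mathrm{KL}(p(t),p)$. Then $K(0)=\dot K(0)=0$, and (14) gives $\ddot K=\sum w_e\dot\pi_e^2$. Therefore $|\ddot F|\le3\ddot K$, and
$$
|F(t)-F(0)-t\dot F(0)|\le3K(t).
$$
Moreover, $K(t)=\ell_t(\theta(t))-\ell_t(\theta)\le tK$, since $\ell_t=(1-t)\ell_0+t\ell$ and $\theta$ maximizes $\ell_0$.

At $t=0$ the array $f$ is deterministic, and $L:=\dot F(0)=\sum f_e(a_e-p_e)$. So $\mathbb EL^2=\sum w_ef_e^2\le rv_0$. Since $|F(t)/r-\hat v|\le1/4$, the first bound follows. The second follows from Pinsker's inequality, because each column has at least $r-1$ entries in $E_0$. ∎

*Proof of Lemma 3.* Put $s_i=u_i/\hat v$. It suffices to show that
$$
\Lambda(t)=\hat v\sum_is_i^2-\tfrac13\sum_j\hat w_j(1-2\hat p_j)\sum_is_i^3+O\Big(\sum_is_i^2+\hat v\sum_is_i^4\Big). \tag{15}
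$$
For the lower bound, increase the fitted $\alpha_i$ by $s_i$. Row $i$ then gains
$$
s_iu_i-\sum_{j\ne i}\hat w_j\{s_i^2/2+(1-2\hat p_j)s_i^3/6+O(s_i^4)\}
$$
in log-likelihood. Summing and doubling gives the lower bound in (15).

For the upper bound, let $E$ be the $r\times r$ matrix with $E_{ii}=-\hat w_i$ and $E_{ij}=\hat w_j/(r-1)$ for $i\ne j$. Its column sums vanish. Its $\ell_1$, $\ell_2$ and $\ell_\infty$ operator norms are at most $1/2$. The solution of $(\hat vI+E)x=u$ therefore satisfies $\sum x_i=0$ and $\|x-s\|\le\|s\|/\hat v$ in each of these norms.

Put $y_j=x_j/(r-1)$ for $j\le r$, and $y_j=0$ otherwise. In the tested rows, change the null fit to
$$
q_{ij}=\hat p_j+\hat w_j(x_i+y_j).
$$
Here $|x_i+y_j|\le1/2$. The column sums are unchanged, and row $i$ gains $u_i$. Thus (6) applies and gives $\Lambda(t)\le\sum_{i\le r}\sum_{j\ne i}\chi_j(x_i+y_j)$, where
$$
\chi_j(s):=2\,\mathrm{kl}(\hat p_j+\hat w_js,\hat p_j)=\hat w_j\{s^2-(1-2\hat p_j)s^3/3+O(s^4)\}.
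$$
For $|s|\le1/2$ we have $|\chi_j'(s)|\le C\hat w_j|s|$. Replacing $x_i+y_j$ by $s_i$ therefore costs at most
$$
C\sum_{i,j}\hat w_j(|x_i-s_i|+|y_j|)(|s_i|+|x_i|+|y_j|)\le C\big(\|s\|_2^2+\|s\|_1^2/r\big)\le C\|s\|_2^2.
$$
Adding the terms $j=i$ costs the same order. This proves (15). ∎

### S2 Proofs of the lemmas for Theorem 2

We use the identity
$$
\|f\|^2=\sum_e\sum_{\{x,x'\}}\mathbb P(X_e=x)\,\mathbb P(X_e=x')\,\{f_e(x)-f_e(x')\}^2. \tag{16}
$$
A dot in a subscript denotes summation over that index.

*Proof of Lemma 4.* Put $t_{ij}=h_i^\alpha+h_j^\beta$. By (16), $\sum w_{ij}t_{ij}^2\le\|h\|^2$.

Fix $i\ne j$. Draw $j'$ and $i'$ independently, with probabilities $w_{ij'}/w_{i\cdot}$ and $w_{i'j}/w_{\cdot j}$. Since all weights are at most $1/4$ and $v_*\ge1$, we have $i'\ne j'$ with probability at least $3/4$. On that event,
$$
t_{ij}=t_{ij'}-t_{i'j'}+t_{i'j},\qquad w_{ij'}w_{i'j}\le\kappa^2w_{ij}w_{i'j'},
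$$
the inequality coming from (3). Squaring and averaging gives
$$
\tfrac34t_{ij}^2\le3\{2/v_*+\kappa^2/(4v_*^2)\}\|h\|^2.
$$
This bounds all node coordinates. In the $p_1$ model, compare the states $(1,1)$ and $(0,0)$ in (16). Some dyad has $(t_{ij}+t_{ji}+h^\rho)^2\le\|h\|^2/v_*$, which bounds $h^\rho$. ∎

*Proof of Lemma 5.* Let $\|f\|_\infty\le1$. By (16), $\|h-f\|^2$ is a sum of *layers* of the form
$$
\sum_{i\ne j}\omega_{ij}(s_i+t_j-f_{ij})^2,\qquad |f_{ij}|\le2,
$$
where $s_i,t_j$ are linear in $h$. The $p_1$ model has the four layers below. The $p_0$ model has one layer, given by the formulas in the first row.

| States compared | $\omega_{ij}/w_{ij}$ | $s_i$ | $t_j$ |
|---|---|---|---|
| $(1,0),(0,0)$ | $1$ | $h_i^\alpha$ | $h_j^\beta$ |
| $(1,1),(0,1)$ | $e^{2\pi_{ji}+\rho}$ | $h_i^\alpha+h^\rho$ | $h_j^\beta$ |
| $(1,1),(0,0)$ | $e^{\pi_{ji}+\rho}/2$ | $h_i^\alpha+h_i^\beta+h^\rho$ | $h_j^\alpha+h_j^\beta$ |
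| $(1,0),(0,1)$ | $e^{\pi_{ji}}/2$ | $h_i^\alpha-h_i^\beta$ | $h_j^\beta-h_j^\alpha$ |

The weights of every layer satisfy (3) with suitable $x,y$.

*Step 1: blocks.* In a layer, let $(i_0,j_0)$ maximize $x_iy_j$ over $i\ne j$. Split the layer into three blocks: row $j_0$, the rest of column $i_0$, and the remaining *main block*. Within a block, let $W$ be the total weight, and take all sums over that block.

We claim that if $\sum\omega_{ij}(s_i+t_j)^2\le M^2W$, then some $c$ satisfies
$$
\sum_j\omega_{ij}|t_j+c|\le C\kappa M\omega_{i\cdot},\qquad \sum_i\omega_{ij}|s_i-c|\le C\kappa M\omega_{\cdot j} \tag{17}
$$
for every row and column of the block. For a single row $i$, take $c=s_i$. For a single column $j$, take $c=-t_j$. In these two cases the factor $\kappa$ is not needed.

In the main block, rescale so that $x$ and $y$ are probability vectors on its rows and columns. Then $\sum_{i\ne j}x_iy_j(s_i+t_j)^2\le\kappa M^2$. The largest entries of $x$ and $y$ are at $i_0$ and $j_0$. The missing cells are $(i,i)$ with $i\notin\{i_0,j_0\}$. For such $i$,
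$$
s_i+t_i=(s_i+t_j)-(s_l+t_j)+(s_l+t_i).
$$
Average over cells $(l,j)$ of the block with $l,j\ne i$, using the weights $x_ly_j$. Their total is at least $1/6$, since $x_i\le1/2$ and any two columns other than $j_0$ have $y$-mass at most $2/3$. Squaring, multiplying by $x_iy_i$ and summing gives $\sum_ix_iy_i(s_i+t_i)^2\le54\kappa M^2$.

With $c=\sum x_is_i$, summation over the full rectangle now yields
$$
\sum_ix_i(s_i-c)^2+\sum_jy_j(t_j+c)^2\le55\kappa M^2.
$$
Since $\omega_{ij}/\omega_{i\cdot}\le2\kappa y_j$ and $\omega_{ij}/\omega_{\cdot j}\le2\kappa x_i$, the Cauchy–Schwarz inequality proves (17).

*Step 2: decoupled problems.* Introduce one extra variable for each block. Call these variables and $h^\rho$ *shared*. When treating $\Pi_0$, the common sender coordinate is shared as well. There are at most 14 shared variables. Call a linear form *local* if its coefficients lie in $\{0,\pm1\}$ and it involves only shared variables and the coordinates of one node.

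We claim that any weighted least squares problem with local forms and targets bounded by $M$ has a minimizer with coordinates at most $CM$.

Retain a maximal independent set of columns of the design matrix, and set the other variables to zero. A weighted least squares solution of full column rank is a convex combination of the solutions of its nonsingular square subsystems (Jacobi's formula; see Ben-Tal and Teboulle, 1990). So it suffices to bound the solution of such a subsystem.

For each node, choose as many of its equations as it has retained coordinates, at most two, so that they determine these coordinates from the shared variables. Substitute into the remaining equations. The result is a nonsingular system in at most 14 variables. Its matrix belongs to a fixed finite set, and its right side is $O(M)$. Hence the shared variables are $O(M)$, and then so are the others.

*Step 3: decoupling in order of weight.* The ordering here is in the spirit of the layered least squares of Vavasis and Ye (1996). Let $E_1,E_2,\dots$ be the block objectives, with total weights $W_1\ge W_2\ge\cdots$. Let $h=\Pi f$ and $M_0=2$.

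Suppose that the blocks before $b$ have been replaced by objectives $\tilde E_a$ with local forms and targets bounded by $M_{b-1}$. Suppose also that $(h,c_1,\dots,c_{b-1})$ minimizes $\sum_{a<b}\tilde E_a+\sum_{a\ge b}E_a$. Step 2 gives a minimizer $(g,c')$ of $\sum_{a<b}\tilde E_a$ with coordinates $O(M_{b-1})$. Comparing the two points,
$$
E_b(h)\le\sum_{a\ge b}E_a(g)\le CM_{b-1}^2W_b.
$$
Step 1 now supplies $c_b$ satisfying (17) at $h$, with $M=CM_{b-1}$. Define the fixed targets
$$
s_i^*=\sum_j\frac{\omega_{ij}}{\omega_{i\cdot}}\{f_{ij}-t_j(h)-c_b\},\qquad t_j^*=\sum_i\frac{\omega_{ij}}{\omega_{\cdot j}}\{f_{ij}-s_i(h)+c_b\},
$$
and set
$$
\tilde E_b(g,c)=\sum_i\omega_{i\cdot}\{s_i(g)-c-s_i^*\}^2+\sum_j\omega_{\cdot j}\{t_j(g)+c-t_j^*\}^2.
$$
At $(h,c_b)$, its gradient in $g$ equals that of $E_b$, and its derivative in $c$ vanishes. By convexity, the induction continues. We may take $M_b=C\kappa M_{b-1}$ for a main block, and $M_b=CM_{b-1}$ otherwise.

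After at most 12 steps, all blocks are decoupled and the targets are $O(\gamma)$. By Step 2, some minimizer has coordinates $O(\gamma)$. All minimizers have the same fitted values, hence the same sums $s_i+t_j$ in every layer. These sums determine $h$, so $\|h\|_\infty\le C\gamma$. The argument for $\Pi_0$ is identical. ∎

*Proof of Lemma 6.* (a) For $h\in\mathcal M$, the variable $\langle\xi,h\rangle$ has variance $\|h\|^2$. Its independent summands are bounded by $\sqrt\lambda\|h\|$. Bernstein's inequality bounds its $L^q$ norm by $C_q\|h\|$. Apply this to each coordinate of $B\xi$, and use Minkowski's inequality in $L^{q/2}$.

(b) This is a variance analogue of the polynomial bounds of Adamczak and Wolff (2015). Let $Y_e'$ be independent copies of the $Y_e$. The Efron–Stein inequality gives
$$
\operatorname{Var}G(\xi)\le\sum_e\mathbb E\{G(\xi-Y_e+Y_e')-G(\xi-Y_e)\}^2.
$$
Expand both terms about $\xi$. Every surviving term has an argument $Y_e'$, and its other arguments have norm at most one. So the difference is at most $C\sum_j\|\nabla^jG(\xi)[Y_e',\cdot]\|_{\rm HS}$ in absolute value. Since $\sum_e\operatorname{Cov}Y_e'=I$,
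$$
\operatorname{Var}G(\xi)\le C\sum_{j\ge1}\mathbb E\|\nabla^jG(\xi)\|_{\rm HS}^2.
$$
Apply the same inequality to the entries of the derivatives, and induct on the degree.

(c) We use Lindeberg's method on $\mathbb E\chi\big((\|z\|^2-k)/\sqrt k\big)$, where $\chi$ has three bounded derivatives. Replace the $PY_e$ one at a time by Gaussian vectors with the same covariance.

If $x$ is the current summand and $U$ is the sum of the others, the squared norm changes by $2\langle U,x\rangle+\|x\|^2$. In the Taylor expansion, terms of degree at most two in $x$ have matching expectations. By the argument in (a), the remaining terms are $O\big(\mathbb E(\|x\|^3+\|x\|^6)/k\big)$. This is $O(\sqrt\lambda\,\mathbb E\|PY_e\|^2/k)$ for either choice of $x$. The total error is therefore $O(\sqrt\lambda)$.

Every subsequence has a further subsequence on which $k$ is constant or tends to infinity. Along it, $(\chi_k^2-k)/\sqrt k$ has a continuous limit law. The theorems of Slutsky and Pólya give the claim. ∎

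*Proof of Lemma 7.* Each value $\xi_e(x)$ or $z_e(x)$ equals $\langle\xi,g\rangle$ for some $g\in\mathcal M$ with $\|g\|^2\le\lambda$ and $\|g\|_\infty\le\lambda$. Lemma 6(a) bounds $[\xi]_q$ and $[z]_q$. By Bernstein's inequality and a union bound, the event
$$
\mathcal E=\{\|\xi\|_\infty+\|z\|_\infty\le s\},\qquad s=C\sqrt{\lambda\log n},
$$
has probability tending to one. Note that $\gamma s\to0$.

Put $N(h)_e=e^{h_e}/\nu_e(e^{h_e})-1-h_e$. For $\|h\|_\infty\le1$,
$$
|N(h)|_e\le C|h|_e^2,\qquad |N(h)-\tfrac12h*h|_e\le C|h|_e^3.
$$
The likelihood equation is $h=\xi-\Pi N(h)$. On $\mathcal E$, Lemma 5 shows that the right side maps the ball $\{h\in\mathcal M:\|h\|_\infty\le2s\}$ into itself for large $n$. Brouwer's theorem gives a solution. It is the unique MLE by strict concavity.

By Lemma 5 and duality, each value of $\Pi f$ is a linear combination of values of $f$, with deterministic coefficients of total absolute size at most $C\gamma$. Minkowski's inequality then gives $[\Pi f]_q\le C\gamma[f]_q$ for random $f$. Consequently
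$$
[\hat h]_q\le[\xi]_q+C\gamma s[\hat h]_q,\qquad [\eta]_q\le C\gamma[\hat h]_{2q}^2,\qquad [\zeta]_q\le C\gamma\big([\hat h]_{3q}^3+[\eta]_{2q}[\hat h+\xi]_{2q}\big).
$$
These yield the three bounds in turn. For the homogeneous null, Lemma 5 allows the same proof on $\mathcal M_0$. ∎

## References

- Adamczak, R. and Wolff, P. (2015). Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. *Probab. Theory Related Fields* 162.
- Bach, F. (2010). Self-concordant analysis for logistic regression. *Electron. J. Stat.* 4.
- Ben-Tal, A. and Teboulle, M. (1990). A geometric property of the least squares solution of linear equations. *Linear Algebra Appl.* 139.
- Feng, Q., Jin, J., Tian, Y. and Yan, T. (2026). Optimal estimators and tests for reciprocal effects. arXiv:2601.01325.
- Feng, Q., Tian, Y. and Yan, T. (2026). Triple-dyad ratio estimation for the $p_1$ model. arXiv:2601.06481.
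- Fienberg, S. E. and Wasserman, S. (1981). Comment on Holland and Leinhardt (1981). *J. Amer. Statist. Assoc.* 76.
- Holland, P. W. and Leinhardt, S. (1981). An exponential family of probability distributions for directed graphs. *J. Amer. Statist. Assoc.* 76.
- Lawley, D. N. (1956). A general method for approximating to the distribution of likelihood ratio criteria. *Biometrika* 43.
- Nandy, S. and Bhattacharya, B. B. (2023). Degree heterogeneity in higher-order networks: inference in the hypergraph $\beta$-model. arXiv:2307.02818.
- Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16.
- Pan, L., Wang, Q. and Yan, T. (2025). Testing degree heterogeneity in directed networks. arXiv:2502.09865. Theorem numbers refer to the revised version.
- Vavasis, S. A. and Ye, Y. (1996). A primal-dual interior point method whose running time depends only on the constraint matrix. *Math. Program.* 74.
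- Wilks, S. S. (1938). The large-sample distribution of the likelihood ratio for testing composite hypotheses. *Ann. Math. Statist.* 9.
- Yan, T., Leng, C. and Zhu, J. (2016). Asymptotics in directed exponential random graph models with an increasing bi-degree sequence. *Ann. Statist.* 44.
- Yan, T., Li, Y., Xu, J., Yang, Y. and Zhu, J. (2025). Likelihood ratio tests in random graph models with increasing dimensions. arXiv:2311.05806.
- Yan, Z., Li, J. and Zhang, Y. (2026). Penalized likelihood for dyadic network formation models with degree heterogeneity. arXiv:2605.00771.
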